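# How Much Does a Longer List Cost? Minimax Ranking with Features under Unknown Examination

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking systems learn from clicks, which mix the appeal of an item with the attention given to its position. We study online learning to rank with features in the model of Li, Lattimore, and Szepesvári (2019). A learner shows $K$ of $L$ items for $T$ rounds, attractiveness is linear in $d$ features, examination probabilities are unknown, and clicks on one list may be arbitrarily dependent. The known regret bounds are $O(K\sqrt{dT\log(LT)})$ and $\Omega(\sqrt{KdT})$. We show that neither is tight in general. With $s=\min\{d,\log(eL/K)\}$, the minimax regret for $2\le d\le L$ and $T\ge d^2s$ is
$$\sqrt{K(K+d)\,s\,T}$$
up to factors logarithmic in $K$, $d$, and $T$. Our algorithm learns from a constant fraction of the positions without estimating their examination probabilities, and it divides the items at random thresholds. A new lower bound shows that dependence between clicks forces regret linear in $K$, even with two features.

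## 1 Introduction

Search engines and recommender systems choose short ordered lists from very large catalogs. Most items are rarely shown, so their quality must be inferred through features. The feedback is also biased, because users can click only on what they examine. Work on online learning to rank has therefore sought algorithms that need no specific model of examination (Zoghi et al., 2017; Lattimore et al., 2018; Li et al., 2019). A longer list gives such an algorithm more observations per round, but also more places to make mistakes. How does the best achievable regret grow with the length of the list?

Consider a page of product recommendations. Whether a shopper reaches the tenth product depends on the nine above it. As the system changes those nine, the click rate of the tenth changes, although its quality does not. Only the top position is free of this confounding.

Clicks on one page also come from one person. A shopper who likes a style may click on every product in that style, so $K$ clicks need not carry $K$ independent observations. A fixed regression design can amplify this shared noise.

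Li et al. (2019) introduced a model that contains both effects. Their algorithm, RecurRank, divides the list into blocks and learns only from the first position of each block. Its regret is $O(K\sqrt{dT\log(LT)})$, against a lower bound of order $\sqrt{KdT}$. They left open which bound is correct, and to our knowledge neither has been improved in this model.

Our approach treats examination as an unknown scale. For each pair of items we construct two statistics whose means share the same unknown multiplier, which cancels when they are compared. We then control shared noise by sampling more often the items whose statistics have fluctuated most. Finally, we divide blocks at random thresholds. A random threshold makes the loss from misplaced items quadratic in the estimation error, so the algorithm never has to wait for a gap between consecutive items.

**Summary of Contributions.** We determine the dependence of the minimax regret on list length, dimension, catalog size, and horizon.

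- **A lower bound from dependent clicks.** Every learner can be forced to incur regret of order $K\sqrt{sT}$, even when examination is known. For $K\gg d$ this exceeds the previous lower bound by a factor of order at least $\sqrt{K/d}$.
- **A matching algorithm under unknown examination.** Estimate-and-Cut has regret $\sqrt{K(K+d)sT}$ up to logarithms. This improves on RecurRank by a factor $\sqrt{\min\{K,d\}}$, again up to logarithms, under weaker assumptions. When $K=d$ and $L$ is polynomial in $K$, the rate falls from $K^{3/2}\sqrt T$ to $K\sqrt T$.

## 2 Related Works

We review the nearest results on ranking and semi-bandits, and then the origins of our tools.

**Ranking with an unknown click model.** BatchRank (Zoghi et al., 2017) and TopRank (Lattimore et al., 2018) treat items without features. TopRank has regret $O(\sqrt{K^3LT\log T})$ in a model that need not factorize, and the same paper proves an $\Omega(\sqrt{KLT})$ lower bound. RecurRank (Li et al., 2019) is the closest work. We keep its recursion over position intervals and its use of optimal design, and we compare items in pairs as TopRank does. Our estimator and splitting rule are different.

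**Specific click models and semi-bandits.** Algorithms tailored to the linear cascade model are given by Zong et al. (2016) and Vial et al. (2022). Position effects under logit choice are studied by Grant and Leslie (2020) and Chen et al. (2026). For linear semi-bandits with no position effects and conditionally independent noise, Takemura et al. (2021) obtain $\widetilde O(d\sqrt{KT}+dK)$. Correlation is known to change the difficulty of other combinatorial bandit problems (Degenne and Perchet, 2016; Cohen et al., 2017).

**Design and randomization.** Our capped design adapts the argument of Kiefer and Wolfowitz (1960). Mixing exponential weights with a geometric design follows Bubeck et al. (2012), and adding weight to high-variance candidates appears in Agarwal et al. (2014). The matrix bound uses the method of Ahlswede and Winter (2002), with a dimension-free potential in the manner of Minsker (2017). Random thresholds are a standard rounding device (Călinescu et al., 2000).

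## 3 Problem Setup

This section gives the protocol, the regret criterion, and the conditions on examination. Logarithms are natural unless a base is shown, and $\lesssim,\gtrsim$ hide universal constants.

### 3.1 Problem Formulation

There are $L$ items, $K\le L$ positions, and a known horizon $T$. Item $a$ has a known feature $x_a\in\mathbb R^d$ and attractiveness
$$\alpha_a=\langle x_a,\theta_\star\rangle\in[0,1],$$
where $\theta_\star$ is unknown. A ranking is an injection $A:[K]\to[L]$. In round $t$ the learner shows $A_t$ and observes $C_t\in\{0,1\}^K$, with
$$\Pr(C_{tk}=1\mid\text{history},A_t=A)=\chi(A,k)\,\alpha_{A(k)}.\tag{1}$$
The examination function $\chi$ takes values in $[0,1]$ and is unknown. As in Li et al. (2019), the coordinates of $C_t$ need not be independent.

### 3.2 Key Quantities

**Definition 1 (Regret).** Let $A^\star$ list the $K$ most attractive items in decreasing order, and put $\chi_k^\star=\chi(A^\star,k)$. The regret is
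$$R_T=T\sum_{k=1}^K\chi_k^\star\alpha_{A^\star(k)}-\mathbb E\sum_{t=1}^T\sum_{k=1}^K C_{tk}.$$

**Definition 2 (Minimax regret).** Let $R_T^\star(K,d,L)$ be the supremum over features, of the infimum over learners, of the supremum of $R_T$ over environments satisfying the assumptions below. We measure catalog size by
$$s=\min\{d,\log(eL/K)\}.$$

### 3.3 Assumptions

Attention at a position may depend on what is shown above it.

**Assumption 1 (Prefix dependence).** $\chi(A,k)$ depends on $A$ only through $A(1),\dots,A(k-1)$.

The best list leaves the least attention for each position, and that attention decreases down the list.

**Assumption 2 (Minimal examination).** $\chi(A,k)\ge\chi_k^\star$ for all $A,k$, and $\chi_1^\star\ge\dots\ge\chi_K^\star$.

The document-based, position-based, and cascade models satisfy both assumptions. Li et al. (2019) also require that $\chi(A,k)$ ignore the order of the prefix and be nonincreasing in $k$ for every $A$. Our lower-bound instances meet these extra conditions, so the minimax rate holds in their class too. We allow repeated features. If distinct features are required, one extra coordinate with coefficient zero separates them.

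## 4 Lower Bounds with Known Examination

We begin with two obstacles that remain when $\chi$ is revealed to the learner. Throughout this section, $2\le d\le L$ and $T\ge d^2$.

### 4.1 The Price of Dependent Clicks

Suppose each user has a hidden taste vector and clicks on the items aligned with it. However long the list is, a round reveals at most one taste vector.

**Proposition 1 (Shared-user bound).** $R_T^\star(K,d,L)\ge K\sqrt{sT}/144$.

*Proof.* Put
$$k_0=\min\{K,\lfloor L/2\rfloor\},\qquad j=\min\{d-1,\lfloor\log_2(L/k_0)\rfloor\}.$$
Then $k_0\ge K/3$ and $j\ge s/3$. Set $\chi(A,k)=\mathbf 1\{k\le k_0\}$. Give every item a type $y\in\{\pm1\}^j$, with at least $k_0$ items of each type. Its feature is $(1,y)$, padded with zeros.

Let $\mu=1/(4\sqrt T)$, so that $\mu j\le1/4$. In environment $\omega\in\{\pm1\}^j$, each round draws an independent $\xi\in\{\pm1\}^j$ with probability $2^{-j}(1+\mu\langle\omega,\xi\rangle)$. Given $\xi$, examined items are clicked independently, with probability $(1+\operatorname{sign}\langle y,\xi\rangle)/2$ for type $y$. Here $\operatorname{sign}0=0$.

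For uniform $\xi$, symmetry gives $\mathbb E[\xi_i\operatorname{sign}\langle y,\xi\rangle]=c_jy_i$, where $c_j=\mathbb E|\sum_i\xi_i|/j$. Khintchine's inequality gives $c_j\ge1/\sqrt{3j}$. In environment $\omega$, the attractiveness of type $y$ is therefore exactly
$$\tfrac12+\tfrac12\mu c_j\langle\omega,y\rangle.$$
This is linear in the feature, and each coordinate with $y_i\ne\omega_i$ costs $\mu c_j$.

If $\omega,\omega'$ differ in one coordinate, the $\chi^2$ divergence between their laws of $\xi$ is at most $8\mu^2$. Given the $T$ taste vectors, the interaction does not depend on $\omega$. The two interactions thus have KL divergence at most $8\mu^2T=1/2$, and total variation distance at most $1/2$.

For uniform $\omega$, each coordinate of each examined item is consequently wrong with probability at least $1/4$. The average regret is at least
$$\frac{k_0Tj\mu c_j}{4}\ge\frac{k_0\sqrt{jT}}{16\sqrt3}\ge\frac{K\sqrt{sT}}{144}.\qquad\square$$

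### 4.2 The Price of Dimension

The second obstacle is the usual cost of searching a $d$-dimensional catalog with $KT$ observations.

**Proposition 2 (Dimension bound).** $R_T^\star(K,d,L)\gtrsim\sqrt{KdsT/\log(ed)}$.

Appendix A.1 proves this with the standard product-of-bandits construction (Audibert et al., 2014).

## 5 Unknown Examination and Online Adaptation

We now match these bounds without knowing $\chi$. We first build an estimator for a single block of positions and then decide when and where to divide the block.

### 5.1 Estimation within a Block

A *block* $(S,I)$ assigns an item set $S$ to an interval of positions $I=\{k_1<\dots<k_m\}$, with $|S|\ge m$. Fix
$$\lambda=\log(eKT),\qquad\Lambda=\log(3K^2L^2T^3).$$
Each block has parameters
$$r=\min\{d,|S|\},\qquad D=m+r,\qquad h=\lceil m/8\rceil,$$
$$B=7m\sqrt r+3D\lambda,\qquad V=54mD\lambda,\qquad\tau_0=\lceil4B^2\Lambda/V\rceil.$$
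The block learns from its first $h$ positions. The quantity $B$ is a clipping level, $V$ bounds a second moment, and $\tau_0$ is an initial waiting time.

**Sampling.** Let $w$ be a probability distribution on $S\times S$, with marginal $p_a=\sum_bw_{ab}$. For $i=1,\dots,h$, let $S_i$ contain the items of $S$ not yet placed in this round. Choose $\rho_i$ to maximize
$$\det\sum_{a\in S_i}\rho(a)x_ax_a^\top\quad\text{subject to}\quad0\le\rho(a)\le\frac1m,\quad\sum_a\rho(a)\le1.$$
The determinant is taken on the span of these features, and $\rho_i=0$ if that span is trivial. Fill position $k_i$ with an item $a_i$ drawn from
$$q_i(a)=\tfrac13\rho_i(a)+\tfrac13\min\{p_a,1/m\}+\frac{\eta_i}{|S_i|},\qquad a\in S_i,\tag{2}$$
where $\eta_i\in[1/3,1]$ makes the total equal to one. Fill the remaining positions with arbitrary unused items of $S$.

**Pair statistics.** Let $\Sigma_i=\sum_aq_i(a)x_ax_a^\top$, with pseudoinverse $\Sigma_i^\dagger$. Call $a\in S_i$ *heavy* at step $i$ if $q_i(a)\ge1/(3m)$, and *light* otherwise. Define
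$$g_i(a)=\begin{cases}\mathbf 1\{a_i=a\}/q_i(a),&a\text{ heavy},\\ x_a^\top\Sigma_i^\dagger x_{a_i},&a\text{ light},\end{cases}\qquad X_{ab}=\sum_{i=1}^h\mathbf 1\{a,b\in S_i\}\,g_i(a)\,C_{k_i}.\tag{3}$$
Both $X_{ab}$ and $X_{ba}$ use only the steps at which $a$ and $b$ are both available. Their means therefore carry the same examination factor.

Let $Y_{ab}$ be $X_{ab}$ clipped to $[-B,B]$. Let $Z_{ab}$ be the sum of $Y_{ab}$ over the block's first $\tau$ rounds. The confidence set for attractiveness, normalized to have maximum one, is
$$\mathcal U_\tau=\Big\{u\in[0,1]^S:\ \max_au_a=1,\ \ |u_aZ_{ba}-u_bZ_{ab}|\le8\sqrt{V\tau\Lambda}\ \text{ for all }a,b\Big\}.\tag{4}$$
Write $\delta_\tau$ for its diameter in the supremum norm. The set is a union of $|S|$ polytopes, so $\delta_\tau$ can be found with $O(|S|^2)$ linear programs.

### 5.2 Learning the Ranking Online

Algorithm 1 runs this estimator in all blocks at once. A block is cut when its estimated spread exceeds its uncertainty by a factor of order $\sqrt{T/\tau}$. Cuts are permanent.

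> **Algorithm 1: Estimate-and-Cut**
>
> Start with the block $([L],[K])$. Every new block starts with no data. In each round:
>
> 1. From top to bottom, each block sets $w_{ab}\propto\exp(\sum Y_{ab}^2/B^2)$, summing over its earlier rounds, and fills its positions by (2).
> 2. Show the list. Each block updates its statistics and its age $\tau$.
> 3. Each block with $\tau\ge\tau_0$ and $\mathcal U_\tau\ne\emptyset$ picks $\widehat\beta\in\mathcal U_\tau$ and sets $\widehat W=1-\min_a\widehat\beta_a$. If $\widehat W>16\,\delta_\tau\sqrt{T/\tau}$, it is cut as follows.
>    - Draw $U$ uniformly from $[1-\frac23\widehat W,\,1-\frac13\widehat W]$.
>    - Give $S^+=\{a:\widehat\beta_a\ge U\}$ the first $\min\{m,|S^+|\}$ positions.
>    - Give $S^-=S\setminus S^+$ the other positions, or discard it if none remain.

By induction, the active intervals partition $[K]$, their item sets are disjoint, and $|S|=|I|$ unless $K\in I$.

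**Theorem 3 (Regret of Estimate-and-Cut).** Under Assumptions 1 and 2, for every $T\ge1$,
$$R_T\lesssim\lambda^{3/2}\sqrt{K(K+d)T\Lambda}+K\min\{K,d\}\,\Lambda.$$

Removing nearly identical items beforehand gives the optimal dependence on the catalog size.

**Corollary 4 (Minimax regret).** For $2\le d\le L$, $K\le L$, and $T\ge d^2s$,
$$\sqrt{\frac{K(K+d)sT}{\log(ed)}}\ \lesssim\ R_T^\star(K,d,L)\ \lesssim\ \log^2(edKT)\sqrt{K(K+d)sT}.$$

The lower bounds use known examination. Not knowing $\chi$ therefore costs at most logarithmic factors in the worst case.

**Proof roadmap.** For a block, define
$$\alpha_S=\max_{a\in S}\alpha_a,\qquad\chi_I=\sum_{k\in I}\chi_k^\star,\qquad\sigma=\chi_I\alpha_S\le m.$$
When $\alpha_S>0$, let $\beta_a=\alpha_a/\alpha_S$ and $W=1-\min_a\beta_a$. Lemma 5 controls one round of pair statistics, and Lemma 6 turns this into $\sigma\delta_\tau\lesssim\sqrt{V\Lambda/\tau}$.

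Exploring a block for $\tau$ rounds costs at most $\sigma W\tau$. By Lemma 7, cutting it costs order $T\sigma\delta_\tau^2/\widehat W$ over the remaining horizon. The stopping rule balances these costs at $\sqrt{V\Lambda T}$ without knowing $\sigma$. Each cut shrinks the range of attractiveness geometrically, so only $O(\lambda)$ generations matter. Appendix A.2 gives the full proof.

**Lemma 5 (One-round moments).** Condition on the history before a round. For any distribution $w$ and all $a,b\in S$:

1. $\mathbb EX_{ab}=\gamma_{ab}\alpha_a$, where $\gamma_{ab}=\gamma_{ba}\ge\chi_I/16$.
2. $\mathbb E|X_{ab}-Y_{ab}|\le B/T$.
3. $\mathbb E\sum_{a,b}w_{ab}X_{ab}^2\le V$.

The third bound is an average over pairs, but it holds for every joint law of the clicks. The exponential weights convert it into a bound for each pair.

**Lemma 6 (Scale-free confidence).** Call a block *accurate* if $\alpha_S=0$, or if at every age $\tau\ge\tau_0$ that it reaches,
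$$\beta\in\mathcal U_\tau\qquad\text{and}\qquad\sigma\delta_\tau\le1024\sqrt{V\Lambda/\tau}.$$
Given the history at its creation, a block is accurate with probability at least $1-(KT)^{-2}$.

The *width* of a block is $\max_{a\in S}\alpha_a-\min_{a\in S}\alpha_a$. Its *value* is
$$\operatorname{val}(S,I)=\sum_{i=1}^m\chi_{k_i}^\star\alpha_{(i)},$$
where $\alpha_{(i)}$ is the $i$th largest attractiveness in $S$. The *loss* of a cut is the block's value minus the total value of its children.

**Lemma 7 (Quadratic loss of a random cut).** Suppose $\alpha_S>0$ and $\|\widehat\beta-\beta\|_\infty\le\delta<\widehat W/16$. Then each child has at most $6/7$ of its parent's width, and
$$\mathbb E_U[(\mathrm{loss})_+]\le12\,\sigma\delta^2/\widehat W.$$

## 6 Discussion and Conclusion

The minimax regret of ranking with features has two parts. The term $\sqrt{KdsT}$ is the cost of searching the catalog, and the term $K\sqrt{sT}$ arises because all clicks on a list come from one user. Estimate-and-Cut attains their sum up to logarithms without learning the examination function.

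We have not optimized constants or logarithms, and the analysis requires a fixed catalog. The lower bound for long lists uses dependent clicks, so our results do not determine the rate for independent clicks when $K\gg d$.

## Appendix Roadmap

Appendix A.1 completes the lower bounds. Appendices A.2 and A.3 prove Theorem 3 and Corollary 4, and Appendices A.4–A.6 prove the three lemmas.

## A Proof Details

### A.1 Proof of Proposition 2

**Large catalogs.** Suppose $L\ge Kd$, and set
$$j=\min\Big\{\lfloor d/2\rfloor,\Big\lfloor\frac{\log(L/K)}{\log d}\Big\rfloor\Big\},\qquad N=\lfloor d/j\rfloor.$$
Then $j\gtrsim s/\log(ed)$, $2\le N\le d$, $d/2\le jN\le d$, and $KN^j\le L$. Give each item a type $y\in[N]^j$, with at least $K$ items per type. Its feature concatenates the $j$ standard basis vectors indexed by $y$, padded with zeros.

Let $\chi\equiv1$, $n=KT$, and $\epsilon=\frac18\sqrt{N/n}$. In environment $\omega\in[N]^j$, clicks are independent and type $y$ has attractiveness
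$$\tfrac14+\epsilon\,|\{i:y_i=\omega_i\}|.$$
This is linear because every feature has coordinate sum $j$. It lies in $[1/4,1/2]$ because $T\ge d^2$.

Fix $i$ and the other coordinates of $\omega$. Let $\mathbb E_0$ refer to the environment in which coordinate $i$ gives no bonus, and let $n_v$ count displayed items with $y_i=v$. The KL divergence from this environment to the one with $\omega_i=v$ is at most $8\epsilon^2\mathbb E_0n_v$. Since $\sum_vn_v=n$, Pinsker's and Jensen's inequalities give
$$\frac1N\sum_v\mathbb E_{\omega_i=v}\,n_v\le\frac nN+2\epsilon n\sqrt{\frac nN}\le\frac{3n}4.$$
Summing over $i$, the average regret is at least $j\epsilon n/4\gtrsim\sqrt{jdKT}$, as required.

**Small catalogs.** If $L<Kd$, then $s\le\log(ed)$, so a bound of order $\sqrt{KdT}$ suffices. For $d<8K$, Proposition 1 provides it.

For $d\ge8K$ we use Theorem 2 of Lattimore et al. (2018): with $NK$ items, where $N\ge8$ is an integer and $T\ge\max\{K,N\}$, every learner has regret at least $\sqrt{NK^2T}/(16\sqrt2)$ on some document-based instance ($\chi\equiv1$). Take $N=\lfloor d/K\rfloor$, give these items orthonormal features, and pad the catalog with zero features. Padding does not help the learner, since it can be simulated by showing unused original items and ignoring their clicks. $\square$

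### A.2 Proof of Theorem 3

By (1) and Assumption 2,
$$R_T\le\mathbb E\sum_{t=1}^T\Big(\operatorname{val}([L],[K])-\sum_k\chi_k^\star\alpha_{A_t(k)}\Big).\tag{5}$$
At most $K$ blocks begin in each round. By Lemma 6, all blocks are accurate except with probability $1/(KT)$. The exceptional event contributes at most $1$ to (5).

**Decomposition.** Give the root depth zero, and truncate the tree of blocks at depth $J=\lceil7\lambda\rceil$. In each round, the summand in (5) telescopes into the losses of earlier cuts at depths below $J$, plus
$$\operatorname{val}(S,I)-\sum_{k\in I}\chi_k^\star\alpha_{A_t(k)}\tag{6}$$
summed over the current leaves of the truncated tree. Blocks with $\alpha_S=0$ have zero width, zero loss, and zero contribution to (6), so we omit them.

If all blocks are accurate, Lemma 7 applies to every cut because $\tau\le T$. A block at depth $J$ then has width at most $(6/7)^J\le1/T$. Its positions show only its own items from then on, whatever cuts follow. Such leaves contribute at most $K$ over all rounds.

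**Exploration cost.** Consider an accurate block that is active for $\tau$ rounds. In each of them, (6) is at most $\sigma W\le m$. If $\tau\le\tau_0$, the total is at most $m\tau_0$. Otherwise the block was not cut at age $\tau-1\ge\tau_0$, so at that age
$$W\le\widehat W+\delta_{\tau-1}\le17\,\delta_{\tau-1}\sqrt{T/(\tau-1)}.$$
Accuracy gives $\sigma W(\tau-1)\lesssim\sqrt{V\Lambda T}$. In both cases the total is $\lesssim m\tau_0+\sqrt{V\Lambda T}$.

**Cutting cost.** Whether a block is accurate is determined before its threshold $U$ is drawn. For an accurate block, Lemma 7 and the stopping rule give
$$T\,\mathbb E_U[(\mathrm{loss})_+]\le\frac{12T\sigma\delta_\tau^2}{\widehat W}\le\sigma\delta_\tau\sqrt{T\tau}\lesssim\sqrt{V\Lambda T}.$$
Applying the tower property at each cut,
$$R_T\lesssim K+\mathbb E\sum_{\text{blocks of depth}<J}\big(\sqrt{V\Lambda T}+m\tau_0\big).$$

**Summation.** Blocks of equal depth have disjoint intervals. At most one contains position $K$, and all others have $r\le m$. At each depth, therefore,
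$$\sum\sqrt{mD}\le3\sqrt{K(K+d)},\qquad\sum D\le2K+d,\qquad\sum\frac{m^2r}D\le K\min\{K,d\}.$$
The definitions of $B$ and $V$ give
$$m\tau_0\lesssim\Lambda\Big(\frac{m^2r}{D\lambda}+D\lambda\Big).$$
Summing over $J\lesssim\lambda$ depths yields
$$R_T\lesssim\lambda^{3/2}\sqrt{K(K+d)T\Lambda}+K\min\{K,d\}\Lambda+\lambda^2(K+d)\Lambda.$$
Since $R_T\le KT$, the last term may be replaced by its minimum with $KT$. That minimum is at most $\lambda\sqrt{K(K+d)T\Lambda}$. $\square$

### A.3 Proof of Corollary 4

The lower bound combines Propositions 1 and 2.

For the upper bound, choose among the features a basis of their span with maximum volume, that is, a barycentric spanner (Awerbuch and Kleinberg, 2008). By Cramer's rule, every feature has coordinates in $[-1,1]$ in this basis. Divide the coordinate cube into at most $(2dT)^d$ cells of side $1/(dT)$. The basis items have attractiveness in $[0,1]$, so attractiveness varies by at most $1/T$ within a cell.

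Keep $K$ items from each cell, or all of them if there are fewer, and call the resulting set $S_0$. The top $K$ items can be matched to distinct retained items in the same cells. Hence
$$\operatorname{val}(S_0,[K])\ge\operatorname{val}([L],[K])-K/T.$$
Run Algorithm 1 from $(S_0,[K])$, using $|S_0|$ in place of $L$ in $\Lambda$. Appendix A.2 bounds the right side of (5) for this root as well, and changing the root costs at most $K$.

Since $|S_0|\le\min\{L,K(2dT)^d\}$, we have $\Lambda\lesssim s\log(edKT)$. Finally, $T\ge d^2s$ gives $Kds\le K\sqrt{sT}$, which absorbs the additive term. $\square$

### A.4 Proof of Lemma 5

Let $\mathbb E_i$ condition on the history and on all items placed above $k_i$ in this round, including those of other blocks.

**Leverage bounds.** Put $\ell_i(a)=x_a^\top\Sigma_i^\dagger x_a$. Since $\Sigma_i\succeq q_i(a)x_ax_a^\top$, a heavy item has $\ell_i(a)\le3m$.

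For a light item, (2) implies $\rho_i(a)<1/m$ and $p_a\le3q_i(a)$. Moving $\rho_i$ slightly toward the point mass at $a$ is therefore feasible. The derivative of the log determinant in this direction is nonpositive, so
$$x_a^\top\Big(\sum_b\rho_i(b)x_bx_b^\top\Big)^\dagger x_a\le\dim\operatorname{span}\{x_b:b\in S_i\}\le r.$$
Both design matrices are invertible on this span, and $q_i\ge\rho_i/3$. We conclude that
$$\ell_i(a)\le3r\ \text{ for light }a,\qquad\ell_i(a)\le3D\ \text{ for all }a\in S_i.\tag{7}$$

**Part 1.** Both cases of (3) satisfy $\mathbb E_i[g_i(a)\alpha_{a_i}]=\alpha_a$. In the light case this reads $x_a^\top\Sigma_i^\dagger\Sigma_i\theta_\star=x_a^\top\theta_\star$, which holds because $q_i(a)>0$.

By Assumption 1, $\chi(A,k_i)$ is fixed under $\mathbb E_i$. Thus (1) gives $\mathbb EX_{ab}=\gamma_{ab}\alpha_a$ with
$$\gamma_{ab}=\mathbb E\sum_{i\le h}\mathbf 1\{a,b\in S_i\}\,\chi(A,k_i),$$
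which is symmetric in $a$ and $b$.

We have $i-1<m/8$, so $|S_i|>7m/8$ and $q_i(a)\le2/m$. A union bound gives $\Pr(a,b\in S_i)\ge1-4(i-1)/m\ge1/2$. By Assumption 2,
$$\gamma_{ab}\ge\frac12\sum_{i\le h}\chi_{k_i}^\star\ge\frac{h}{2m}\chi_I\ge\frac{\chi_I}{16}.$$

**Part 2.** Item $a$ is placed at most once, so the steps at which it is heavy contribute between $0$ and $3m$ to $X_{ab}$. At a light step, (7) gives $|g_i(a)|\le3D$ and $\mathbb E_i[g_i(a)^2]=\ell_i(a)\le3r$. Apply $e^x\le1+2x$ on $[0,1]$ at each light step to obtain
$$\mathbb E\exp\frac{|X_{ab}|}{3D}\le\exp\frac{3m+2h\sqrt{3r}}{3D}\le\exp\frac{7m\sqrt r}{3D}.$$
Since $x_+\le3De^{x/(3D)}$,
$$\mathbb E|X_{ab}-Y_{ab}|=\mathbb E(|X_{ab}|-B)_+\le3De^{-\lambda}\le B/T.$$

**Part 3.** Let $P_i$ be the matrix whose row $(a,b)$ is $\sqrt{w_{ab}}\,x_a^\top$ if $a,b\in S_i$ and $a$ is light at step $i$, and zero otherwise. Because light items have $p_a\le3q_i(a)$, we have $P_i^\top P_i\preceq3\Sigma_i$. The vector $z_i=P_i\Sigma_i^\dagger x_{a_i}$ therefore satisfies
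$$\|z_i\|^2\le3\ell_i(a_i)\le9D,\qquad\mathbb E_i[z_iz_i^\top]=P_i\Sigma_i^\dagger P_i^\top\preceq3\,\mathrm{Id}.$$
Put $M_i=\sum_{l\le i}z_lz_l^\top$. Separating heavy and light steps gives, for every click vector,
$$\sum_{a,b}w_{ab}X_{ab}^2\le18m^2+2\Big\|\sum_{i\le h}C_{k_i}z_i\Big\|^2\le18m^2+2m\|M_h\|_{\mathrm{op}}.\tag{8}$$

Let $\nu=1/(9D)$ and $F_i=\operatorname{tr}(e^{\nu M_i}-\mathrm{Id})$, so that $F_0=0$. The Golden–Thompson inequality states that $\operatorname{tr}e^{P+Q}\le\operatorname{tr}(e^Pe^Q)$ for symmetric $P,Q$. Together with $e^{\nu z_iz_i^\top}\preceq\mathrm{Id}+2\nu z_iz_i^\top$, it gives
$$\mathbb E_iF_i\le F_{i-1}+2\nu\,\mathbb E_i\big[z_i^\top(e^{\nu M_{i-1}}-\mathrm{Id})z_i+\|z_i\|^2\big]\le(1+6\nu)F_{i-1}+2.$$
Hence $\mathbb EF_h\le2he^{6\nu h}\le4m$. Since $e^{\nu\|M_h\|_{\mathrm{op}}}\le1+F_h$, Jensen's inequality gives
$$\mathbb E\|M_h\|_{\mathrm{op}}\le9D\log(1+4m)\le18D\lambda.$$
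The expectation of (8) is thus at most $18m^2+36mD\lambda\le V$. $\square$

### A.5 Proof of Lemma 6

Sums below run over the block's first $\tau$ rounds. All supermartingales are stopped when the block ends, so the bounds apply whenever it reaches age $\tau$. Fix $\tau_0\le\tau\le T$, and note that $B^2\Lambda\le V\tau/4$.

**Second moments for every pair.** Let $\Psi_\tau=\sum_{a,b}\exp(\sum Y_{ab}^2/B^2)$. The definition of $w$, the inequality $e^x\le1+2x$ on $[0,1]$, and Lemma 5(3) give
$$\mathbb E[\Psi_\tau\mid\text{history}]\le(1+2V/B^2)\Psi_{\tau-1}.$$
Thus $\Psi_\tau e^{-2V\tau/B^2}$ is a supermartingale with initial value at most $L^2$. Except with probability $L^2e^{-\Lambda}$, every pair satisfies
$$\sum Y_{ab}^2\le2V\tau+B^2\Lambda\le\tfrac94V\tau.\tag{9}$$

**Deviations.** Put $\kappa=\sqrt{\Lambda/(V\tau)}\le1/(2B)$, and let $\bar Y_{ab}$ be the conditional mean of $Y_{ab}$ in a round. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, both processes
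$$\exp\Big(\pm\kappa\sum(Y_{ab}-\bar Y_{ab})-\kappa^2\sum Y_{ab}^2\Big)$$
are supermartingales. Except with further probability $2L^2e^{-\Lambda}$, (9) gives for every pair
$$\Big|\sum(Y_{ab}-\bar Y_{ab})\Big|\le\tfrac94\kappa V\tau+\Lambda/\kappa=\tfrac{13}4\sqrt{V\tau\Lambda}.$$
By Lemma 5(2), the accumulated clipping bias is at most $B\le\frac12\sqrt{V\tau\Lambda}$. Writing $G_{ab}=\sum\gamma_{ab}$, we obtain
$$|Z_{ab}-G_{ab}\alpha_a|\le\varepsilon:=4\sqrt{V\tau\Lambda},\qquad G_{ab}=G_{ba}\ge\frac{\tau\chi_I}{16}.\tag{10}$$
By a union bound over $\tau$, this holds at all ages $\tau\ge\tau_0$ except with probability $3L^2Te^{-\Lambda}=(KT)^{-2}$.

**Cancelling the scale.** Assume (10) and $\alpha_S>0$. Since $\beta_a\alpha_b=\beta_b\alpha_a$, we have $|\beta_aZ_{ba}-\beta_bZ_{ab}|\le2\varepsilon$. Hence $\beta\in\mathcal U_\tau$.

The diameter bound is trivial if $\sigma=0$. Otherwise, (4) and (10) show that every $u\in\mathcal U_\tau$ satisfies
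$$|u_a\beta_b-u_b\beta_a|\le\frac{4\varepsilon}{G_{ab}\alpha_S}\le\zeta:=\frac{64\varepsilon}{\tau\sigma}.$$
Choose $b$ with $\beta_b=1$. Then $|u_a-u_b\beta_a|\le\zeta$ for all $a$. Taking $a$ with $u_a=1$ gives $u_b\ge1-\zeta$, so $\|u-\beta\|_\infty\le2\zeta$. Therefore
$$\sigma\delta_\tau\le4\sigma\zeta=1024\sqrt{V\Lambda/\tau}.\qquad\square$$

### A.6 Proof of Lemma 7

Within either child, $\widehat\beta$ varies by at most $\frac23\widehat W$. Hence $\beta$ varies by at most $\frac23\widehat W+2\delta\le\frac{19}{24}\widehat W$. Within the parent it varies by $W\ge\widehat W-\delta\ge\frac{15}{16}\widehat W$. The ratio is at most $38/45<6/7$.

For the loss, compare two orderings of $S$. The first sorts $S$ by decreasing $\beta$. The second lists $S^+$ in decreasing order and then $S^-$ in decreasing order. Their first $m$ entries determine the value of the parent and the total value of the children, respectively.

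All items with $\beta_a>U+\delta$ belong to $S^+$, so they form a common prefix of the two orderings. All items with $\beta_a<U-\delta$ belong to $S^-$, so they form a common suffix. At every remaining rank, both entries lie in $[U-\delta,U+\delta]$. Thus
$$(\mathrm{loss})_+\le2\delta\alpha_S\sum_{i=1}^m\chi_{k_i}^\star\,\mathbf 1\{|\beta_{(i)}-U|\le\delta\}.$$
The threshold is uniform on an interval of length $\widehat W/3$, so each indicator has expectation at most $6\delta/\widehat W$. Summing gives $12\sigma\delta^2/\widehat W$. $\square$
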